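# Size-Constrained Submodular Maximization in the MapReduce Model Without Loss of Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

For maximizing a monotone submodular function under a size constraint $k$, the G-DASH algorithm of Chen, Dey and Kuhnle and its predecessors obtain ratio $1-1/e-\varepsilon$ in $O(1/\varepsilon)$ MapReduce (MR) rounds. We remove $\varepsilon$ from the ratio, the round count and the memory. On $\ell$ machines with memory $O(n/\ell)$, a polynomial-time algorithm attains the exact greedy ratio $1-(1-1/k)^k$ in expectation. It takes $O(\ell^{1/3})$ expected rounds, for every partition of the data and every $k$ with $k\log k\le n/\ell$. The dependence on $\ell$ is optimal: on sufficiently large instances, ratio $1-1/e-\ell^{-2}$ already requires $\Omega(\ell^{1/3})$ rounds of any algorithm that makes polynomially many queries.

## 1 Introduction

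Data summarization, coverage and influence maximization all ask for $k$ out of $n$ items that maximize a monotone submodular function. We call this problem SMCC. The Greedy algorithm has ratio $1-(1-1/k)^k>1-1/e$ (Nemhauser et al., 1978), and polynomially many queries cannot give a constant above $1-1/e$ (Nemhauser and Wolsey, 1978). When the data are spread over $\ell$ machines, however, Greedy needs a round of communication for each of its $k$ choices.

| Algorithm | Ratio | MR rounds | $k_{\max}$ |
|---|---|---|---|
| Greedy | $1-(1-1/k)^k$ | $O(k)$ | $n/\ell$ |
| Liu and Vondrák (2019) | $1-1/e-\varepsilon$ | $O(1/\varepsilon)$ | $O(n/\ell^2)$ |
| Streaming (Liu et al., 2021) | $1-1/e-\varepsilon$ | $O(\ell)$ | $O(\varepsilon n/\ell)$ |
| G-DASH (Chen et al., 2024) | $1-1/e-\varepsilon$ | $O(1/\varepsilon)$ | $O(\varepsilon n/\ell^2)$ |
| MED (Chen et al., 2024) | below $0.47$ | $O(\lceil k\ell^2/n\rceil)$ | $O(n/\ell)$ |
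| **Theorem 1** | $1-(1-1/k)^k$ | $O(\ell^{1/3})$ | $n/(\ell\log n)$ |
| **Theorem 1** | $1-(1-1/k)^k$ | $O(\ell^{1/3}+\log k)$ | $n/\ell$ |
| **Theorem 2** (lower bound) | $1-1/e-\ell^{-2}$ | $\Omega(\ell^{1/3})$ | |

*Table 1: Guarantees with memory $O(n/\ell)$ per machine. The last column is the largest supported constraint.*

**Distributed Algorithms for SMCC.** Barbosa et al. (2016) first came within $\varepsilon$ of $1-1/e$ in a number of rounds that depends only on $\varepsilon$. Chen et al. (2024) reach this ratio with G-DASH, which uses $O(1/\varepsilon)$ rounds and has polylogarithmic adaptivity. Their MED framework supports larger $k$, at the price of up to $\Theta(\ell)$ rounds and a lower ratio.

**The Cost of the Last $\varepsilon$.** As $\varepsilon\to0$, each of these near-optimal algorithms needs unboundedly many rounds or unbounded memory. Liu and Vondrák (2019) asked whether $\Theta(1/\varepsilon)$ rounds are necessary. They also noted that nothing excluded ratio $1-1/e$ in constantly many rounds. We study two questions. *Q1: Can a cluster match the guarantee of Greedy in a number of rounds that does not grow with the instance? Q2: How must that number depend on the size of the cluster?*

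### 1.1 Contributions

Our first result (Theorem 1) is an algorithm with the exact greedy ratio and $O(\ell^{1/3})$ rounds, both in expectation. Its ratio exceeds that of G-DASH for every $\varepsilon$, and it uses fewer rounds once $\varepsilon=o(\ell^{-1/3})$. For $k=\Theta(n/\ell)$, it raises the ratio of MED to that of Greedy and replaces $\Theta(\ell)$ rounds by $O(\ell^{1/3}+\log k)$.

The main idea is to select elements by their accumulated, randomly perturbed gains. This rule reacts slowly, so the machines can predict its candidates many steps ahead. The slow reaction has a cost, but the cost is proportional to the number of optimal elements selected. Each such element makes the remaining problem easier, and this repays the cost in full.

Our second result (Theorem 2) shows that no bound in terms of $\ell$ can be better than $\ell^{1/3}$. It also rules out ratio $1-1/e$ in constantly many rounds with polynomially many queries.

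The algorithm makes $\tilde O(nk)$ queries and does not keep the low adaptivity of G-DASH. The second concession is unavoidable, since ratio $1-1/e$ requires $n^{\Omega(1)}$ adaptive rounds (Li et al., 2020).

### 1.2 Organization

Section 2 introduces a potential function and a procedure that locates the relevant range of marginal gains. Section 3 analyzes the selection rule, and Section 4 assembles the algorithm. Section 5 proves the lower bound.

### 1.3 Preliminaries

Let $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ be monotone and submodular, with $|\mathcal N|=n$. Write $\Delta(v\mid S)=f(S\cup\{v\})-f(S)$. Fix an optimal set $O$ with $|O|\le k$, and let $\mathrm{OPT}=f(O)$.

**MapReduce Model.** Let $\Psi=\lceil n/\ell\rceil$, and assume $2\le\ell\le\Psi$, as in Chen et al. (2024). Each of $\ell$ machines starts with an arbitrary share of at most $\Psi$ elements. In a round, a machine stores, sends and receives $O(\Psi)$ words, where a word is an element or a real number. It may query $f$ only on sets of elements that it holds. One machine is called *primary*.

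Sorting and prefix sums on $O(n)$ records take $O(1)$ rounds (Goodrich, 1999; Goodrich et al., 2011). Broadcasting $O(\Psi)$ words also takes $O(1)$ rounds: scatter them in $\ell$ pieces, and let every machine forward its piece to all the others. In particular, one step of Greedy takes $O(1)$ rounds.

### 1.4 Related Work

**MapReduce Algorithms.** Kumar et al. (2013) introduced sample-and-prune, which is our Lemma 2. Barbosa et al. (2015) and Mirrokni and Zadimoghaddam (2015) gave two-round algorithms, the latter with ratio $0.545$. Lemma 7 borrows their comparison of the runs with and without a given optimal element. Lucic et al. (2016) treat small machine capacity with a ratio that decays with the number of rounds. The closest earlier bound with rounds independent of $\varepsilon$ comes from random-order streaming: the algorithm of Liu et al. (2021) keeps $O(k/\varepsilon)$ elements and can visit the machines in turn.

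**Online Learning and Greedy Analysis.** Our selection rule is a version of the perturbed leader (Kalai and Vempala, 2005), and its simulation uses lazy evaluation (Minoux, 1978). The observation that Greedy does better when it picks optimal elements goes back at least to Conforti and Cornuéjols (1984).

**Lower Bounds.** Assadi and Khanna (2018) proved round–communication tradeoffs for coverage under adversarial partitions. Our construction hides an optimal solution as in the symmetry-gap method (Vondrák, 2013). It reveals one layer per round, as in Balkanski and Singer (2018), and it penalizes differences between consecutive layers, as in Li et al. (2020). Those two adaptivity bounds do not apply to MR algorithms, which may query adaptively within a round.

## 2 Locating the Greedy Threshold

### 2.1 A Potential Function

For $|S|\le k$, define

$$m(S)=k-|S|,\quad D(S)=\mathrm{OPT}-f(S),\quad \kappa(S)=k-\tfrac12|O\cap S|,\quad \rho(S)=\frac{D(S)}{\kappa(S)},$$

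$$\Gamma(S)=D(S)\,\bigl(1-1/\kappa(S)\bigr)^{m(S)}.$$

The algorithm knows only $m(S)$. We have $\Gamma(\emptyset)\le(1-1/k)^k\,\mathrm{OPT}$, and $\Gamma(S)=D(S)$ when $|S|=k$. So it suffices to keep $\Gamma$ from increasing in expectation.

We assume $k\ge6$; for smaller $k$ our algorithm is Greedy. Since $|O\setminus S|\le\kappa(S)$ and $k/2\le\kappa(S)\le k$,

$$D(S)\le\sum_{o\in O\setminus S}\Delta(o\mid S)\le\kappa(S)\max_v\Delta(v\mid S),\tag{1}$$

$$\Gamma(S)\ge D(S)-m(S)\rho(S),\qquad \Gamma(S)\ge e^{-3m(S)/k}D(S).\tag{2}$$

For $S\subseteq T$ with $|T|\le k$, Bernoulli's inequality and $\kappa(T)\le\kappa(S)$ give

$$f(T)-f(S)\ge|T\setminus S|\,\rho(S)\ \Longrightarrow\ \Gamma(T)\le\Gamma(S).\tag{3}$$

By (1) and (3), a step of Greedy never increases $\Gamma$.

**Lemma 1.** *Fix $S$, and let $\kappa=\kappa(S)$ and $\lambda=1-1/\kappa$. Let $D_0=D(S)$ and $D_i=D_{i-1}-g_i$ with $g_i\ge0$. Suppose that numbers $x_i(o)$ satisfy $D_{i-1}\le\sum_{o\in O\setminus S}x_i(o)$ for $i\le h$. Then*

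$$D_h\le\lambda^hD(S)+\frac1\kappa\sum_{o\in O\setminus S}R_o,\qquad\text{where } R_o=\sum_{i=1}^h\lambda^{h-i}\bigl(x_i(o)-g_i\bigr).$$

*Proof.* Since $|O\setminus S|\le\kappa$, we have $D_i-\lambda D_{i-1}=D_{i-1}/\kappa-g_i\le\frac1\kappa\sum_{o\in O\setminus S}(x_i(o)-g_i)$. Multiply by $\lambda^{h-i}$ and sum. ∎

We call $R_o$ the *regret* against $o$.

### 2.2 The Fill and Calibrate Procedures

For $t>0$ and $b\le k$, the procedure $\mathrm{Fill}(S,t,b)$ repeatedly adds an element whose current gain is at least $t$. It stops when the set has size $b$ or no such element remains.

**Lemma 2.** *If $k\le\Psi$, Fill can be run in $O(\log\ell)$ expected rounds.*

*Proof.* In each iteration, broadcast the current set, and let $A$ be the set of elements with gain at least $t$. If $|A|\le4\Psi$, the primary machine scans all of $A$ and finishes. Otherwise it scans $4\Psi$ independent uniform draws from $A$.

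Suppose the iteration does not finish and more than half of $A$ remains eligible. Then every draw was added with conditional probability above $1/2$, yet fewer than $\Psi$ were added. This has probability at most $\Pr[\mathrm{Bin}(4\Psi,1/2)<\Psi]\le1/2$. After $\lceil\log_2\ell\rceil$ halvings, $|A|\le4\Psi$. ∎

The next procedure searches for $\rho(S)$. It *records* some feasible sets along the way, and the main algorithm returns the best recorded set.

> **Algorithm 1:** $\mathrm{Calibrate}(S,u)$
> 1. Let $m=m(S)$. Each machine extends $S$ by up to $m$ Greedy steps on its own share. Record the best result, and let $g$ be its gain over $S$. If $g=0$, end the whole algorithm.
> 2. Set $a\gets g/m$ and $b\gets4\ell g/m$.
> 3. While $b>e^ua$: set $t\gets\sqrt{ab}$ and record $T\gets\mathrm{Fill}(S,t,k)$. If $|T|=k$, set $a\gets t$; otherwise set $b\gets t$.
> 4. Set $\tau\gets e^{4u}a$, record $S'\gets\mathrm{Fill}(S,\tau,k)$, and return $(S',\tau)$.

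For $0<u\le1$, call $(S,\tau,u)$ *calibrated* if

$$1\le m(S)\le uk,\qquad \max_v\Delta(v\mid S)\le\tau,\qquad \rho(S)\ge e^{-7u}\tau.$$

**Lemma 3.** *Let $m(S)\ge1$ and $u=\max\{m(S)/k,1/\ell\}$. Calibrate takes $O(\log^2\ell)$ expected rounds. On every run, either it records a set $T$ with $D(T)\le\Gamma(S)$, or $(S',\tau,u)$ is calibrated and $\Gamma(S')\le\Gamma(S)$.*

*Proof.* Each iteration halves $\ln(b/a)$, so there are $O(\log\ell)$ calls to Fill.

Write $\rho=\rho(S)$ and $\kappa=\kappa(S)$. By submodularity, some set of at most $m$ elements of $O$ has gain at least $mD(S)/k$. Some machine holds a part of that set with at least a $1/\ell$ share of the gain. Greedy on that machine obtains at least half of this share, so $g\ge m\rho/(4\ell)$. In particular, $g=0$ implies $D(S)=0$.

Now suppose that every recorded $T$ has $D(T)>\Gamma(S)$. We claim that $a\le\rho\le e^{3u}b$ throughout. By (2), every recorded set gains less than $m\rho$, so the claim holds after Step 2. A test with $|T|=k$ gains at least $mt$, so $t<\rho$. A test with $|T|<k$ satisfies $\kappa t\ge D(T)>\Gamma(S)\ge e^{-3u}\kappa\rho$, by (1) and (2). This proves the claim.

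It follows that $e^{-4u}\tau\le\rho\le\tau$, and (3) gives $\Gamma(S')\le\Gamma(S)$. Since $D(S')>\Gamma(S)$, we must have $|S'|<k$. Hence all gains at $S'$ are below $\tau$. Finally, $\rho(S')\ge D(S')/\kappa>e^{-3u}\rho\ge e^{-7u}\tau$. ∎

Fix the constants $\alpha=e^{-7}$ and $\delta=\alpha/8$. Given $\tau$ and $u$, let

$$\tau_1=(e^{-7u}-2\delta u)\tau,\qquad \tau_0=(e^{-7u}-4\delta u)\tau.$$

These thresholds satisfy

$$\tau_0\ge\alpha\tau/2,\qquad \tau-\tau_0\le8u\tau,\qquad \tau_1-\tau_0=\alpha u\tau/4.\tag{4}$$

If $(S,\tau,u)$ is calibrated and $T\supseteq S$ is feasible with $|T\setminus S|\le\delta uk$, then

$$D(T)\ge D(S)-\delta uk\tau\ge\kappa(S)\tau_1,\qquad\text{and so}\qquad \max_v\Delta(v\mid T)\ge\tau_1.\tag{5}$$

## 3 Selection by Accumulated Gains (Lead)

**Description.** Lead spends a $\delta$ fraction of the remaining budget. We first define it as a sequential process. All of $\mathcal N$ competes at every step, including elements already selected.

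> **Algorithm 2:** $\mathrm{Lead}(S,\tau,u)$
> 1. Set $m\gets m(S)$, $h\gets\lfloor\delta m\rfloor$, $\theta\gets\alpha\tau m/64$, $S_0\gets S$ and $G_0\equiv0$.
> 2. For $i=1,\dots,h$:
>    - For every $v$, set $x_i(v)\gets\max\{\Delta(v\mid S_{i-1}),\tau_0\}$ and $G_i(v)\gets G_{i-1}(v)+\dfrac{x_i(v)}{\theta(h-i+1)}$.
>    - Draw independent uniform noises $\xi_i(v)\in[0,1]$. The *winner* $v_i$ maximizes $G_i(v)-\xi_i(v)$.
>    - If $\Delta(v_i\mid S_{i-1})\ge\tau_0$, set $S_i\gets S_{i-1}\cup\{v_i\}$. Otherwise set $S_i\gets S_{i-1}$ and call the step *deferred*.
> 3. Return $\mathrm{Fill}(S_h,\tau_1,|S|+h)$, padded arbitrarily to size $|S|+h$ if necessary.

### 3.1 Analysis of Guarantees

Let $\kappa=\kappa(S)$ and $\lambda=1-1/\kappa$. Let $N_o$ be the number of steps won by $o$.

**Lemma 4.** *For every $o\in\mathcal N$,*

$$\mathbb E\sum_{i=1}^h\lambda^{h-i}\bigl(x_i(o)-x_i(v_i)\bigr)\le\theta\,\mathbb E N_o.$$

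*Proof.* For a fixed vector $G$, let $\Phi(G)=\mathbb E_\xi\max_v(G(v)-\xi(v))$. Put $B_i=G_i(o)-\Phi(G_i)$, so that $B_0\ge0$. Condition on the first $i-1$ steps, which determine $x_i$ and $G_i$. Let $P_i$ be the conditional probability that $v_i=o$, and let $\bar x_i$ be the conditional mean of $x_i(v_i)$.

Evaluating the maximum in $\Phi(G_{i-1})$ at $v_i$ gives $\Phi(G_{i-1})\ge\Phi(G_i)-\bar x_i/(\theta(h-i+1))$. Therefore

$$x_i(o)-\bar x_i\le\theta(h-i+1)(B_i-B_{i-1}).\tag{6}$$

Next, let $y=G_i(o)-\max_{v\ne o}(G_i(v)-\xi_i(v))$. Up to ties of probability zero, $o$ wins exactly when $\xi_i(o)<y$. Thus

$$B_i=\mathbb E_{\xi_i}\min\{\xi_i(o),y\}\le\mathbb E_{\xi_i}\min\{1,y_+\}=P_i.\tag{7}$$

Let $A_j=j\lambda^{j-1}$. For $1\le j\le h\le\kappa$, we have $A_j-A_{j-1}=\lambda^{j-2}(1-j/\kappa)\in[0,1]$. Multiply (6) by $\lambda^{h-i}$, sum by parts, and apply (7):

$$\sum_i\lambda^{h-i}(x_i(o)-\bar x_i)\le\theta\sum_i(A_{h-i+1}-A_{h-i})B_i-\theta A_hB_0\le\theta\sum_iP_i.$$

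Taking expectations completes the proof. ∎

**Lemma 5.** *If $(S,\tau,u)$ is calibrated, the output $S'$ of Lead satisfies $\mathbb E\,\Gamma(S')\le\Gamma(S)$.*

*Proof.* Let $z$ be the number of deferred steps, and let $y=|(O\cap S')\setminus S|$. Take $g_i=x_i(v_i)$ in Lemma 1. Its hypothesis holds because $D_{i-1}\le D(S_{i-1})\le\sum_{o\in O\setminus S}x_i(o)$.

By (5), Fill adds exactly $z$ elements, each with gain at least $\tau_1$. Hence $D(S')\le D_h-z(\tau_1-\tau_0)$. A step won by an element of $O\setminus S$ either adds that element or is deferred, so $\sum_{o\in O\setminus S}N_o\le y+z$. Also $\theta/\kappa\le\alpha u\tau/32\le\tau_1-\tau_0$. Lemmas 1 and 4 now give

$$\mathbb E\bigl[D(S')-\theta y/\kappa\bigr]\le\lambda^hD(S).\tag{8}$$

Since $\kappa(S')=\kappa-y/2$, we have $1-1/\kappa(S')\le\lambda(1-y/(2k^2))$. Using $m-h\ge m/2$ and $e^{-t}\le1-t/2$ on $[0,1]$, we get

$$\Gamma(S')\le\lambda^{m-h}D(S')\Bigl(1-\frac{my}{8k^2}\Bigr).$$

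By (4) and (5), $D(S')\ge\kappa\alpha\tau/2$. As $\kappa^2\ge k^2/4$, this implies $D(S')\,m/(8k^2)\ge\theta/\kappa$. So $\Gamma(S')\le\lambda^{m-h}(D(S')-\theta y/\kappa)$, and (8) finishes the proof. ∎

### 3.2 Analysis of MR Rounds

**Lemma 6.** *Suppose that $k\le\Psi$, $1/\ell\le u\le1$ and $\max_v\Delta(v\mid S)\le\tau$. Then Lead can be simulated exactly in $O\bigl((\ell u)^{1/3}+\log\ell+(h\log k)/\Psi\bigr)$ expected rounds.*

*Proof.* Assume $h\ge1$. Let $R=\lceil(\ell u)^{1/3}\rceil$, $\Lambda=\Psi R^2/h$ and $b=\lceil\log_2k\rceil$.

**Batches.** Suppose a batch starts at step $s$, with $J=h-s+1$ steps left. Every machine knows $S_{s-1}$, and it knows $x_s$ and $G_s$ on its own share. The planned length of the batch is

$$q=\min\Bigl\{J,\ 1+\bigl\lfloor\sqrt{h(J-1)}/R\bigr\rfloor,\ \lceil\Psi/b\rceil\Bigr\}.$$

For $s\le i<s+q$, define

$$H_i=\sum_{j=s+1}^i\frac1{h-j+1},\qquad \hat G_i=G_s+\frac{H_i}{\theta}\,x_s,\qquad M_i=b+1+\lceil\Lambda H_i\rceil.$$

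Submodularity makes $x_j(v)$ nonincreasing in $j$, so

$$0\le\hat G_i(v)-G_i(v)\le\frac{H_i}{\theta}\bigl(x_s(v)-x_i(v)\bigr).\tag{9}$$

For each $i$, the primary machine receives a list of the $M_i$ elements with the largest values of $\hat G_i-\xi_i$, together with their scores and noises. Let $C_i$ be the smallest of these values.

The primary machine then performs the steps in order, computing $G_i$ on the $i$th list. If a listed element has $G_i-\xi_i\ge C_i$, or if the list is all of $\mathcal N$, the best listed element is the true winner. Otherwise the batch is *interrupted*, and the next batch starts at step $i$ with the same $\xi_i$. The first step of a batch is never interrupted, since $\hat G_s=G_s$. After each batch the winners are broadcast, and the machines update their scores.

**Memory.** For $q>1$,

$$\sum_iH_i=\sum_{t=1}^{q-1}\frac{q-t}{J-t}\le\frac{(q-1)^2}{J-1}\le\frac h{R^2}.$$

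Thus $\sum_iM_i\le q(b+2)+\Psi=O(\Psi)$. Each machine finds its own top $M_i$ elements for each $i$. Sorting these $O(n)$ records yields the global lists in $O(1)$ rounds.

Unlisted noises need not be stored. Those of unreached steps can be drawn afresh. At an interrupted step, the unlisted noises are, given the list, independent and uniform subject to $\hat G_i-\xi_i<C_i$. They can be redrawn from that law.

**Uninterrupted Batches.** At most one has length $J$, and at most $hb/\Psi$ have length $\lceil\Psi/b\rceil$. Every other one lowers $\sqrt{J-1}$ by at least $q/(2\sqrt{J-1})\ge\sqrt h/(2R)$. So there are at most $2R$ others.

**Interrupted Batches.** Let $W_i=\sum_v(\hat G_i(v)-G_i(v))$. Call an interruption at step $i$ *heavy* if $W_i>(M_i-1)/(2e)$, and *light* otherwise.

By (9), a heavy interruption implies $\sum_v(x_s(v)-x_i(v))>\theta\Lambda/(2e)$. By (4), $\sum_vx_j(v)$ falls by at most $8u\tau n$ over the whole run. The number of heavy interruptions is therefore at most

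$$\frac{16e\,u\tau n}{\theta\Lambda}=O\Bigl(\frac{\ell u}{R^2}\Bigr)=O(R).$$

For light interruptions, condition on $\xi_1,\dots,\xi_{i-1}$. If step $i$ is interrupted, the winning value $\Theta$ is below $C_i$. So some set $A$ of $M_i-1$ non-winners satisfies

$$G_i(v)-\Theta\le\xi_i(v)\le\hat G_i(v)-\Theta\quad\text{for all }v\in A,\qquad \Theta=\max_{v\notin A}\bigl(G_i(v)-\xi_i(v)\bigr).$$

For fixed $A$, condition also on the noises outside $A$. The event then has probability at most $\prod_{v\in A}(\hat G_i(v)-G_i(v))$. Summing over $A$, a light interruption at step $i$ has probability at most

$$\frac{W_i^{M_i-1}}{(M_i-1)!}\le\Bigl(\frac{eW_i}{M_i-1}\Bigr)^{M_i-1}\le2^{-b}\le\frac1k.$$

So at most one light interruption is expected. Lemma 2 accounts for the final call to Fill. ∎

## 4 The Exact Greedy Ratio in $O(\ell^{1/3})$ MR Rounds

### 4.1 The Last Elements (Finish)

Lead repays its regret out of the budget that it leaves unused, so the last elements need a different rule. By then $u=1/\ell$, and one uniform sample suffices.

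> **Algorithm 3:** $\mathrm{Finish}(S,\tau)$, with $u=1/\ell$
> 1. Put each element in $X$ independently with probability $p=\min\{1,32/(\alpha\ell)\}$.
> 2. While $|S|<k-1$ and some element of $X$ has gain at least $\tau_1$, add the element of $X$ with the largest gain. Break ties by a fixed order.
> 3. Set $S\gets\mathrm{Fill}(S,\tau_1,k-1)$, padded to size $k-1$ if necessary.
> 4. Perform one step of Greedy on $\mathcal N$ and return the result.

**Lemma 7.** *If $k\le\Psi$, Finish takes $O(\log\ell)$ expected rounds. If $(S,\tau,1/\ell)$ is calibrated and $m=m(S)\le\delta k/\ell$, its output $S'$ satisfies $\mathbb E\,D(S')\le\Gamma(S)$.*

*Proof.* **MR Rounds.** If $|X|\le2pn$, Step 2 runs on the primary machine. Otherwise we run it in $O(k)$ rounds, one element at a time. This case has probability $e^{-\Omega(\Psi)}$ and contributes $O(1)$ to the expectation. Lemma 2 covers Step 3.

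**Objective Value.** Let $S_i$ be the set after $i$ additions, and let $g_i$ be the $i$th gain. By (5), no padding occurs and every $g_i\ge\tau_1$. Apply Lemma 1 with $h=m$ and $x_i(o)=\Delta(o\mid S_{i-1})$. Its weights lie in $[1/2,1]$, and the last term of $R_o$ is nonpositive because of Step 4. It suffices to show $\mathbb E R_o\le0$.

Condition on $X\setminus\{o\}$, and compare the runs with and without $o$ in $X$. Suppose first that Step 2 does not select $o$ when $o\in X$. Then the two runs agree during Step 2, where $x_i(o)\le g_i$. During Step 3, $x_i(o)<\tau_1\le g_i$. So $R_o\le0$ in both runs.

Suppose instead that Step 2 selects $o$ as its $t$th addition, where $t\le m-1$. The terms before $t$ are nonpositive in both runs.

- If $o\in X$, term $t$ is zero and $x_i(o)=0$ afterwards. So $R_o\le-(m-t)\tau_1/2\le-(m-t)\alpha\tau/4$.
- If $o\notin X$, each of the terms $t,\dots,m-1$ is at most $\tau-\tau_1\le8\tau/\ell$.

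The conditional mean of $R_o$ is thus at most $(m-t)\,\tau\,\bigl(8(1-p)/\ell-p\alpha/4\bigr)\le0$. ∎

### 4.2 The Main Algorithm

> **Algorithm 4:** LosslessGreedy
> 1. Set $S\gets\emptyset$.
> 2. While $m(S)\ge1/\delta$:
>    - Set $m\gets m(S)$, $u\gets\max\{m/k,1/\ell\}$ and $(S,\tau)\gets\mathrm{Calibrate}(S,u)$.
>    - If $|S|<k$, set $S\gets\mathrm{Lead}(S,\tau,u)$ when $m>\delta k/\ell$, and $S\gets\mathrm{Finish}(S,\tau)$ otherwise.
> 3. Complete $S$ with Greedy and record it. Return the best recorded set.

**Theorem 1.** *Let $(f,k)$ be an instance of SMCC with $k\le\Psi$, partitioned arbitrarily among $\ell$ machines. LosslessGreedy runs in polynomial time with memory $O(\Psi)$ per machine. In expectation it takes*

$$O\Bigl(\ell^{1/3}+\frac{k\log k}{\Psi}\Bigr)$$

*MR rounds and $O(nk+n\log^3\ell)$ queries. Its output $T$ has $|T|\le k$ and*

$$\mathbb E f(T)\ge\bigl(1-(1-1/k)^k\bigr)\,\mathrm{OPT}.$$

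*Proof.* **MR Rounds and Query Complexity.** Every iteration except the last multiplies $m$ by at most $1-\delta/2$. So there are $O(\log\ell)$ iterations, and iteration $j\ge0$ has $u\le\max\{(1-\delta/2)^j,1/\ell\}$. Whenever Lead is called, the last Fill in Calibrate has left all gains below $\tau$, so Lemma 6 applies.

The terms $(\ell u)^{1/3}$ sum to $O(\ell^{1/3})$, and the lengths $h$ sum to at most $k$. Everything else takes $O(\log^3\ell)=O(\ell^{1/3})$ expected rounds.

Outside Fill, an iteration makes $O(nm)$ queries, and these sum to $O(nk)$. There are $O(\log^2\ell)$ calls to Fill, each with $O(n\log\ell)$ expected queries. Every batch completes a step, and every nonfinal iteration of Fill adds an element. Hence the time is polynomial on every run.

**Approximation Ratio.** We show by induction on $m(S)$ that, conditional on any history that reaches the loop test with set $S$, we have $\mathbb E\,D(T)\le\Gamma(S)$. If the loop ends, this holds because Greedy never increases $\Gamma$.

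Otherwise, condition on the run of Calibrate. If it records a set with $D\le\Gamma(S)$, we are done. If not, Lemma 3 gives a calibrated set whose potential is at most $\Gamma(S)$. Lemma 5 or Lemma 7 shows that the potential at the next loop test has expectation at most $\Gamma(S)$. The set has grown, so the induction hypothesis applies. Taking $S=\emptyset$ proves the theorem. ∎

## 5 A Matching Lower Bound

The lower bound holds in a stronger model. Before each round, the algorithm may place any $n/\ell$ elements on each machine, based on all earlier answers. During the round, each machine queries subsets of its elements adaptively. Computation and other communication are free. A constant factor in the memory only rescales $\ell$.

**Theorem 2.** *Let $\ell$ be sufficiently large, and let $Q\ge2$, $k\ge\ell^7\ln Q$ and $n\ge2^{\ell^{1/3}}k$. Consider a randomized algorithm with at most $Q$ machines and at most $Q$ queries. If its expected ratio is at least $1-1/e-\ell^{-2}$ on every instance of SMCC with these $n$ and $k$, then it takes $\Omega(\ell^{1/3})$ expected rounds on some instance.*

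The hypotheses allow $Q$ to be any fixed polynomial in $n$.

**Overview of Proof.** The instance resembles a coverage function with $r$ stages. To reach ratio $1-1/e$, a solution needs rare *true* elements of the last stage. A new stage can be detected only after the true elements of the previous stage have been separated from their *decoys*. That separation needs more elements of the stage than a machine holds by chance, so it costs a round.

### 5.1 The Instance

Set

$$r=\Bigl\lfloor\frac{\ell^{1/3}}{512}\Bigr\rfloor,\quad \gamma=\frac{10^{-4}}{r^2},\quad \eta=\frac1{4r},\quad s=\Bigl\lfloor\frac{\gamma^2k}{5\cdot10^4\,r}\Bigr\rfloor,\quad \sigma=\frac{5rs}{k},\quad \nu=\frac{400s}{\gamma n}.$$

Then $s=\Theta(k/r^5)$, $\sigma\le10^{-4}\gamma^2$ and $n\ge2^{512r}k$.

There are $3r$ *small cells* $a_j,b_j,d_j$ for $1\le j\le r$, each of weight $w_c=s$. A further cell $0$ has weight $w_0=k-3rs$. Put $\gamma_c=\gamma(1-w_c/k)$. Elements place mass on cells, and the *load* of a cell is its mass divided by its weight.

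**The Uncovered Weight.** Define the concave function $\omega$ by $\omega(p)=3p$ for $0\le p\le e^{-2}$ and $\omega(p)=p-p\ln p$ for $p\ge e^{-2}$. Let

$$\varphi(t)=\max_{p\ge0}\bigl(\omega(p)-pt\bigr)=\begin{cases}e^{-t},&0\le t\le2,\\ e^{-2}(3-t)_+,&t\ge2.\end{cases}$$

For a load vector $L\ge0$, maximize over vectors of *prices* $p$ to define

$$V(L)=\max_{p\ge0}\Bigl\{\sum_cw_c\bigl(\omega(p_c)-p_cL_c\bigr)-\frac\gamma k\sum_{c<c'}w_cw_{c'}\,|p_c-p_{c'}|\Bigr\}.\tag{10}$$

The penalty term makes cells with nearly equal loads exactly indistinguishable.

**Lemma 8.**

1. *$V$ is nonincreasing, convex and supermodular.*
2. *$\sum_cw_c\varphi(L_c)-3\gamma rs\le V(L)\le\sum_cw_c\varphi(L_c)$.*
3. *If $L_c\ge4$, every maximizer has $p_c=0$.*
4. *If $|L_c-L_{c'}|<\gamma(w_c+w_{c'})/k$, every maximizer has $p_c=p_{c'}$.*
5. *Every maximizer satisfies $V(L)-V(L+4\cdot\mathbf 1_c)\le(1+2\gamma_c)w_cp_c$.*

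*Proof.* (1) $V$ is a maximum of nonincreasing affine functions. For supermodularity we use the lattice argument of Topkis (1978). Given maximizers $p,p'$ for $L,L'$, use $p\wedge p'$ at $L\vee L'$ and $p\vee p'$ at $L\wedge L'$. The $\omega$ terms keep their sum. Neither the sum of the products $p_cL_c$ nor the sum of the penalties increases.

(2) The upper bound drops the penalty. For the lower bound, use the maximizers defining $\varphi(L_c)$. They lie in $[0,1]$, and $\sum_{c<c'}w_cw_{c'}\le3rsk$.

(3) The penalty is $w_c\gamma_c$-Lipschitz in $p_c$, and $\omega(p)\le3p$. So replacing a positive $p_c$ by zero strictly increases the objective.

(4) Replace unequal prices $p_c,p_{c'}$ by their weighted mean. By concavity and convexity, this does not hurt the $\omega$ terms or the penalties involving a third cell. The linear terms lose at most $\frac{w_cw_{c'}}{w_c+w_{c'}}|p_c-p_{c'}|\,|L_c-L_{c'}|$. That is less than the penalty saved on the pair.

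(5) Raising $p_c$ cannot help, so $L_c\ge\omega'_+(p_c)-\gamma_c$. Setting $p_c=0$ therefore loses at most $w_c\bigl(\omega(p_c)-p_c\omega'_+(p_c)+2\gamma_cp_c\bigr)$, and it makes $L_c$ irrelevant. Finally, $\omega(p)-p\omega'_+(p)\le p$. ∎

**The Elements.** Elements receive their labels independently. For each stage $j$, an element is *true of stage $j$* with probability $\nu$, and a *decoy of stage $j$* with probability $\nu$. These $2r$ types are mutually exclusive, and all other elements are *common*. Independently of its type, each element also has $r$ independent uniform *colors* in $\{1,2,3\}$.

Each element distributes one unit of mass. Its $j$th color contributes the following loads; the last column is omitted for $j=r$.

| $j$th color | $b_j$ | $d_j$ | $a_{j+1}$ |
|---|---|---|---|
| 1 | $0$ | $1/k$ | $0$ |
| 2 | $1/k$ | $0$ | $2/k$ |
| 3 | $2/k$ | $2/k$ | $1/k$ |

The colors use mass at most $\sigma$, and the unused part of $\sigma$ goes to cell $0$. The remaining *home mass* $1-\sigma$ goes:

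- to cell $0$, for a common element;
- equally to $a_j$ and $b_j$, for a true element of stage $j$;
- equally to $a_j$ and $d_j$, for a decoy of stage $j$.

Loads add over the elements of a set $S$, with one exception. The total home load of stage-$j$ decoys is truncated at $\eta$ on each of their two cells. Call the resulting vector $L(S)$, and let $\bar f(S)=k-V(L(S))$.

**The Hidden Solution.** Independently *mark* each true element with probability $\gamma/100$. The marked elements of stage $j$ *own* $a_j$ and $b_j$. Also mark each common element whose colors are all $1$ with probability $\gamma_0/100$. These marked elements own cell $0$ and every $d_j$.

Let $Y_c(S)$ be the load on $c$ from its owners in $S$, and let $X=L-Y$. Let $Z$ contain each cell $c$ independently with probability

$$t_c=\min\Bigl\{1,\frac{(Y_c-\gamma_c)_+}{1+2\gamma_c}\Bigr\}.$$

With the minimum taken coordinatewise, define

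$$U(X,Y)=\mathbb E_Z\,V\bigl(X+\min\{Y,(\gamma_c)_c\}+4\cdot\mathbf 1_Z\bigr),\qquad f(S)=k-U\bigl(X(S),Y(S)\bigr).$$

### 5.2 Analysis of the Objective

**Lemma 9.** *For every labeling, $f$ is monotone and submodular, with values in $[0,k]$. If there are at least $2s$ marked elements of each stage and at least $k$ marked common elements, then $\mathrm{OPT}\ge k-21\gamma rs$.*

*Proof.* We have $0\le V\le k$. Generate $Z$ by comparing each $t_c$ with an independent uniform variable. For fixed values of these variables, argument $c$ of $V$ is $X_c$ plus a nondecreasing function of $Y_c$. By Lemma 8(1), $U$ is therefore nonincreasing, supermodular, and convex in each $X_c$.

To prove convexity in $Y_c$, condition on $Z\setminus\{c\}$. The resulting function of $Y_c$ is convex up to $\gamma_c$, then linear and nonincreasing, then constant. Let $p$ be a maximizer at $Y_c=\gamma_c$. The left slope there is at most $-w_cp_c$ by (10). The right slope is at least $-w_cp_c$ by Lemma 8(5). So the function is convex.

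It follows that, for vectors $z'\ge0$, the decrement $U(z)-U(z+z')$ is nonnegative, nonincreasing in $z$ and nondecreasing in $z'$. Each $X_c(S)$ and $Y_c(S)$ is monotone and submodular. Hence so is $f$.

Now take $2s$ marked elements of each stage and $k-2rs$ marked common elements. Every small cell has $Y_c\ge1-\sigma$, and

$$Y_0=\frac{(k-2rs)(1-rs/k)}{k-3rs}\ge1.$$

Since $1-t_c\le(1-Y_c)_++3\gamma_c$ and $\sum_cw_c\gamma_c\le6\gamma rs$, Lemma 8(2) gives

$$U\le\sum_cw_c(1-t_c)\le3\sigma rs+18\gamma rs\le21\gamma rs.\qquad∎$$

**Lemma 10.** *If $|S|=k$, then $\bar f(S)\le(1-1/e)k+3\gamma rs$. If $S$ also has at most $\eta s$ elements of stage $r$, this bound improves by $s/(90r)$.*

*Proof.* Put $y_c=L_c(S)-1$. For $y\ge-1$,

$$\varphi(1+y)\ge e^{-1}(1-y)+e^{-2}\min\{y^2,1\}.$$

For $y\le1$, this holds because $(e^{-y}-1+y)/y^2$ is decreasing and equals $1/e$ at $y=1$. For $y\ge1$, the difference between the two sides is increasing.

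The total mass is at most $k$, so $\sum_cw_cy_c\le0$. Lemma 8(2) gives

$$\bar f(S)\le(1-1/e)k+3\gamma rs-e^{-2}s\sum_{c\ne0}\min\{y_c^2,1\}.\tag{11}$$

This proves the first claim.

Let $x_j$ and $z_j\le\eta$ be the home loads on $a_j$ from true elements and from decoys. In every row of the color table, the first entry minus the other two equals $-1/k$. Since $|S|=k$,

$$y_{b_j}-y_{d_j}-y_{a_{j+1}}=x_j-x_{j+1}-z_j-z_{j+1}\quad(j<r),\qquad y_{a_1}=x_1+z_1-1.$$

Under the extra hypothesis, $x_r\le\eta$. Telescoping gives $\sum_{c\ne0}|y_c|\ge1-2r\eta=1/2$. By Cauchy–Schwarz, the sum in (11) is at least $1/(12r)$. Finally, $12e^2<90$. ∎

### 5.3 Analysis of MR Rounds

For $1\le i\le r$, let $\mathcal I_i$ consist of the following information about each element:

- its type, if its stage is below $i$;
- whether its stage is $i$;
- its first $i-1$ colors;
- whether its $i$th color is $3$.

Let $\mathcal I_0$ be empty. For $i>r$, let $\mathcal I_i$ consist of all types and colors. No $\mathcal I_i$ includes the marks. Conditional on $\mathcal I_i$, the labels of different elements remain independent.

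For $i\le r$, form the two groups of cells

$$\mathcal P_i=\{b_i,d_i\},\qquad \mathcal H_i=\{0\}\cup\{a_j,b_j,d_j:j>i\}.$$

Define $f_i$ like $\bar f$, with two changes. First, decoys of stages at least $i$ are not truncated. Second, the prices in (10) are restricted. They must be constant on each of the two groups if $|S|\le20k$, and zero on both groups otherwise. For $i>r$, set $f_i=\bar f$.

The function $f_i$ depends only on $\mathcal I_i$. Indeed, $\mathcal I_i$ determines the loads outside the two groups, as well as each element's total mass on $\mathcal P_i$. The rest of the element's unit mass lies on $\mathcal H_i$.

**Lemma 11.** *Run the algorithm on the random instance, and pad its output $S$ to size $k$. With probability $1-o(r^{-6})$, all of the following hold: $\mathrm{OPT}\ge k-21\gamma rs$; $f(S)=\bar f(S)$; and, if fewer than $r$ rounds are used, $S$ has at most $\eta s$ elements of stage $r$.*

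*Proof.* Fix the algorithm's coins. Consider the *ideal run*, in which the queries of round $i$ are answered by $f_i$, cut off if it exceeds the resource limits. In this run, $\mathcal I_{i-1}$ determines the contents of the machines in round $i$, and $\mathcal I_i$ determines the queries. By the bounds in Appendix A, each individual assertion in (a)–(e) fails with probability $\exp(-\Omega(k/r^{19}))$.

**(a) Global counts.** At most $4r\nu n\le0.032\gamma k$ elements are not common. The hypothesis of Lemma 9 also holds, since the expected counts there are $4s$ and at least $2k$.

**(b) Machine contents.** In round $i\le r$, each machine holds at most $\eta s$ elements of stage $i$. The conditional mean is at most $4\nu n/\ell\le\eta s/2$. Since $k\le n/\ell$, the same estimate bounds the stage-$r$ elements in an output produced after any round $i<r$.

**(c) Small queries.** Let $S$ be a query of round $i\le r$ with $|S|\le20k$, made on a machine satisfying (b). Condition on $\mathcal I_i$.

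- $S$ has at most $\gamma s/8$ elements of stages above $i$. The mean is at most $80kr\nu\le\gamma s/16$.
- On each small cell of $\mathcal H_i$, the load from colors is within $\gamma/8$ of its mean $|S|/k$. This includes $a_{i+1}$, whose mean is the same whether or not the $i$th color is $3$.
- $|L_{b_i}-L_{d_i}|\le\gamma s/k$. This difference is a sum of independent symmetric terms: at most $20k$ of magnitude $1/k$, and at most $s$ of magnitude below $1/(2s)$.

**(d) Large queries.** If instead $|S|>20k$, every small cell of $\mathcal P_i\cup\mathcal H_i$ has load at least $4$. Its load from colors alone has conditional mean at least $10$.

**(e) Marks.** Let $S$ be any query or the output, and condition on all types and colors. For each $j$, the true stage-$j$ elements of $S$ include either at most $0.4\gamma s$ marked ones or at least $10s$ unmarked ones. To see this, distinguish whether there are at most $20s$ of them in total. Likewise, the common elements of $S$ with all colors $1$ include either at most $0.4\gamma_0k$ marked ones or at least $10k$ unmarked ones.

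There are $O(rQ)$ assertions, and $k\ge r^{21}\ln Q$. So all of them hold with probability $1-o(r^{-6})$. Assume that they do.

By (e), every cell has $Y_c\le\gamma_c$ or $X_c\ge4$. Lemma 8(3) then gives $f(S)=\bar f(S)$ for every query and for the output.

For a small query, (b) and (c) show that no truncation occurs at stages $i$ and above. By (a), the mass on cell $0$ lies between $(1-\sigma)(|S|-0.032\gamma k)$ and $|S|$. Since $(1-\sigma)k\le w_0\le k$, the load $L_0$ is within $\gamma/8$ of $|S|/k$. Hence $|L_c-L_0|<\gamma/2$ for all $c\in\mathcal H_i$. By Lemma 8(4), optimal prices are constant on $\mathcal H_i$ and on $\mathcal P_i$. Thus $\bar f(S)=f_i(S)$.

For a large query, (a) gives $L_0\ge4$, and (b) excludes truncation at stage $i$. By (d) and Lemma 8(3), again $\bar f(S)=f_i(S)$.

Every answer in the ideal run is therefore correct, so the real run coincides with it. The three claims follow from (a), (e) and (b), respectively. ∎

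*Proof of Theorem 2.* Suppose that the expected number of rounds is at most $r/2$ on every instance. By Markov's inequality, fewer than $r$ rounds are used with probability at least $1/2$. Since $0\le f\le k$, Lemmas 10 and 11 give, for large $\ell$,

$$\mathbb E\bigl[f(S)-(1-1/e)\mathrm{OPT}\bigr]\le17\gamma rs-\frac{s}{180r}+o\Bigl(\frac{k}{r^6}\Bigr)\le-\frac{s}{300r}.$$

We have $s\ge10^{-13}k/r^5$ and $\ell^2\ge2^{54}r^6$. Hence $s/(300r)>k/\ell^2\ge\mathrm{OPT}/\ell^2$. So the expected ratio is below $1-1/e-\ell^{-2}$ on some instance, a contradiction. ∎

**Corollary 1.** *Let $n/k\to\infty$ and $k\ge\log_2^{23}n$. With polynomially many machines and queries, and at most $n/\log_2^3(n/k)$ elements per machine, ratio $1-1/e$ requires $\Omega(\log(n/k))$ expected rounds.*

*Proof.* Apply Theorem 2 with $\ell=\lfloor\log_2(n/k)\rfloor^3$. ∎

The corollary covers memory $\tilde O(\sqrt{nk})$ when $k\le n^{1-\Omega(1)}$, which is the setting of Liu and Vondrák (2019).

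## 6 Discussion and Conclusion

A cluster of $\ell$ machines can match the guarantee of Greedy, and the number of rounds required is $\Theta(\ell^{1/3})$ as a function of $\ell$. The same is true for ratio $1-1/e-\varepsilon$ whenever $0\le\varepsilon\le\ell^{-2}$. For $\varepsilon$ well above $\ell^{-1/3}$, the earlier $O(1/\varepsilon)$-round algorithms use fewer rounds than ours. Our constants are large, and we have not tried to optimize them.

Two questions remain open. The hard instances have $n/k$ exponential in $\ell^{1/3}$, so fewer rounds might suffice when $n$ is polynomial in $\ell$. We also do not know whether the bound of Theorem 1 can be attained with nearly linear query complexity.

## Appendix A: Concentration Bounds

Let $X$ be a sum of $N$ independent random variables. We use the standard Chernoff and Hoeffding bounds.

- If the terms lie in $[0,1]$ and $\mathbb EX\le\mu$, then $\Pr[X\ge2\mu]\le e^{-\mu/3}$.
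- If the terms lie in $[0,1]$ and $\mathbb EX\ge\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$.
- If each term lies in an interval of length $b$, then $\Pr[|X-\mathbb EX|\ge t]\le2e^{-2t^2/(Nb^2)}$.

In Lemma 11, every use of the first two bounds has $\mu=\Omega(k/r^7)$. The weakest use of the third has $N\le s$, $b=1/s$ and $t=\gamma s/(2k)$, which gives exponent $\Omega(k/r^{19})$.
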